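\documentclass[onecolumn,romanappendices]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ind}{\mathbb{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

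\title{Lagrange Multipliers Are an Optimal State Augmentation: The Memory Needed to Replace Constraints with Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some constrained reinforcement learning problems cannot be solved by maximizing a weighted sum of their rewards, yet become solvable once a Lagrange multiplier for each constraint is appended to the state. With $m$ constraints, this enlarges the state space by a factor exponential in $m$. We prove that this cost cannot be avoided by any other design of the reward. Consider an arbitrary reward with finite memory, chosen without knowledge of the dynamics and maximized to a fixed tolerance. If it enforces $m$ monitoring constraints even to constant accuracy, on problems with $m+1$ states and $m$-bit actions, then it has $2^{\Omega(m)}$ memory states. A tolerance polynomially small in $m$, or polylogarithmically many rounds of redesign, saves at most a polylogarithmic factor in the number of bits. For penalties added to the objective we allow exact maximization and determine the memory to first order: accuracy $\eps$ takes $(1+o(1))\log_2(1/\eps)$ bits per constraint, uniformly in $m$. Rounded Lagrange multipliers match both the exponential bound and this rate.
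\end{abstract}

\section{Introduction}

An autonomous agent is usually asked to do several things at once, whereas a reinforcement learning (RL) solver maximizes one number. Constrained reinforcement learning (CRL) expresses each requirement as a threshold on a long-run average \cite{altman,paternain}. Many of its methods then convert these thresholds into a single reward and hand that reward to an unconstrained solver.

Calvo-Fullana, Paternain, Chamon and Ribeiro \cite{acrl} found a limit to this conversion in a \emph{monitoring problem}, where an agent has to divide its time among several regions. No fixed weighting of the regions makes the agent do so. They repaired the failure by appending the Lagrange multipliers to the state and updating them while the agent acts, a method they call A-CRL. Their work can be summarized in a first observation:
\begin{description}
\item[(O1)] Rewards need memory to express constraints, and one multiplier per constraint is enough.
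\end{description}
The repair has a price, which becomes dominant when there is a constraint for every region, user or resource:
\begin{description}
\item[(O2)] Even at a fixed resolution, $m$ multipliers take exponentially many values.
\end{description}
There is a wide gap between needing some memory and needing $m$ counters. A designer could attend to the constraints in turns, pool them, keep a random sketch of the past, or abandon Lagrangians for a nonlinear reward. The designer could also inspect the trained policy and revise the reward. If any such scheme worked with polynomially many memory states, constraints would be a cheap extension of rewards. Our main contribution is that, at any practical solver tolerance, none does:
\begin{description}
\item[(C1)] Every reward design that enforces $m$ constraints needs a nearly linear number of bits of memory, unless the tolerance is superpolynomially small or the reward is redesigned more than polylogarithmically many times (Theorem~\ref{thm_main}).
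\end{description}
The failure behind (C1) is severe. It occurs in monitoring problems where repeating one action meets every requirement with room to spare. The solver nevertheless returns near-optimal policies under which $99\%$ of the regions together receive at most $1\%$ of the agent's time.

For the usual kind of design, in which a penalty is added to the objective, we obtain a sharper answer that needs no tolerance:
\begin{description}
\item[(C2)] Every accurate penalty contains an approximate copy of the whole multiplier space (Proposition~\ref{prop_prices}). Accuracy $\eps$ therefore costs $(1+o(1))\log_2(1/\eps)$ bits per constraint, which is what rounded multipliers use (Theorems~\ref{thm_upper} and~\ref{thm_penalty}).
\end{description}
Together, (C1) and (C2) form a converse to \cite{acrl}: the exponential growth in (O2) belongs to the problem of replacing constraints with rewards, whatever method is used.

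\subsection{Related Work}

State augmentation by multipliers has been applied to wireless resource management \cite{naderi} and to multi-agent systems \cite{amaya}. Related methods append a remaining budget or an accumulated cost \cite{saute,jiang}. Yu, Bae and Lee \cite{yu} append the cumulative violation of a constraint and pay differences of a Huber potential. Virtual queues play the same role in network control \cite{neely}. Other reductions keep the state space and call the solver on a sequence of rewards \cite{miryoosefi,zahavy}. These works show that a particular construction suffices. Our Theorem~\ref{thm_upper} is a finite-state variant of the constructions in \cite{acrl,yu,neely}, included to match the lower bounds.

Negative results have mostly concerned rewards without memory \cite{acrl,abel,skalse}, or whether a preference order can be represented by a reward at all \cite{bowling}. Rewards with finite memory are known as reward machines \cite{icarte}. We follow Alur, Bansal, Bastani and Jothimurugan \cite{alur} in letting the machine depend on the states, actions and task, but not on the transition probabilities. They rule out certain translations of temporal logic by using arbitrarily slow dynamics; see \cite{le} for a positive result. Our problems mix in one step and a finite machine does solve them, so the question is its size. We know of no earlier lower bound on that size that grows with the number of constraints.

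The proof of Theorem~\ref{thm_main} borrows from lower bounds for parallel convex optimization. Hiding random pieces at staggered heights is due to Nemirovski \cite{nemirovski}; see also \cite{balkanski}. Our single-region actions act like the wall function of Bubeck, Jiang, Lee, Li and Sidford \cite{bubeck}. Those bounds count rounds of queries, and they do not apply directly here, because a solver may perform any number of successive Bellman updates. The new step is a comparison argument in which each \emph{bit of precision} of the solver takes the place of one round. The proof of Theorem~\ref{thm_penalty} uses an envelope argument of the kind familiar in mechanism design \cite{milgrom}.

\section{Constrained Reinforcement Learning with Augmented Rewards}\label{sec_setting}

Consider a Markov decision process (MDP) with finite state and action sets $\calS$ and $\calA$, a given initial state and transition probabilities $p(s'\mid s,a)$. There is an objective reward $r_0(s,a)\in[-1,1]$, and there are rewards $r_i(s,a)\in[0,1]$ with thresholds $c_i\in[0,1]$ for $i\in[m]\triangleq\{1,\dots,m\}$. The designer converts these into one reward by means of the following object.

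\begin{definition}\label{def_aug}
An \emph{augmentation} with $N$ memory states consists of a set $\calZ$ of size $N$, a distribution for $z_0$, a kernel $q(z'\mid x,a,s')$ and a real reward $\rho(x,a,s')$, where $x=(s,z)$ ranges over $\calX\triangleq\calS\times\calZ$. At time $t$ the agent observes $x_t$ and chooses $a_t$. Then $s_{t+1}\sim p(\cdot\mid s_t,a_t)$ and $z_{t+1}\sim q(\cdot\mid x_t,a_t,s_{t+1})$ are drawn, and the agent earns $\rho_t=\rho(x_t,a_t,s_{t+1})$.
\end{definition}

No structure is imposed on $q$ or $\rho$. We say that the augmentation uses $\log_2N$ bits. A \emph{policy} is a stationary, possibly randomized, policy on $\calX$ for some augmentation. It induces a finite Markov chain, so the values
\begin{equation}
V_i(\pi)\triangleq\lim_{T\to\infty}\frac1T\E_\pi\Big[\sum_{t=0}^{T-1}r_i(s_t,a_t)\Big]
\end{equation}
exist. The constrained problem is
\begin{equation}\label{eqn_crl}
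P^\star\triangleq\sup_\pi\big\{V_0(\pi)\;:\;V_i(\pi)\ge c_i\text{ for all }i\in[m]\big\}.\tag{CRL}
\end{equation}
We call $\pi$ an \emph{$\eps$-solution} if
\begin{equation}
V_0(\pi)\ge P^\star-\eps\qquad\text{and}\qquad\viol(\pi)\triangleq\sum_{i=1}^m\big[c_i-V_i(\pi)\big]_+\le\eps .
\end{equation}
A vector $\lambda^\star\in\setR^m_+$ is an \emph{optimal multiplier} if
\begin{equation}\label{eqn_multiplier}
V_0(\pi)+\sum_{i=1}^m\lambda_i^\star\big(V_i(\pi)-c_i\big)\le P^\star\qquad\text{for every policy }\pi .
\end{equation}

The solver ignores the constraints and maximizes one of the criteria
\begin{equation}
J_\beta(\pi)\triangleq(1-\beta)\E_\pi\Big[\sum_{t\ge0}\beta^t\rho_t\Big]\quad(0\le\beta<1),
\qquad
J_1(\pi)\triangleq\lim_{T\to\infty}\frac1T\E_\pi\Big[\sum_{t=0}^{T-1}\rho_t\Big].
\end{equation}
The designer chooses $\beta\in[0,1]$. We write $J_\beta^\star$ for the optimal value and call $\pi$ \emph{$\delta$-optimal} if $J_\beta(\pi)\ge J_\beta^\star-\delta$. All our lower bounds hold on the following many-region version of the task in \cite{acrl}.

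\begin{example}[\textit{Monitoring $m$ Regions}]\label{ex_monitoring}
The states are a base $0$, where the agent starts, and regions $1,\dots,m$. Each action $a$ has a \emph{law} $y_a\in\setR^m_+$ with $\|y_a\|_1\le1$. From any state, it leads to region $i$ with probability $y_{a,i}$ and to the base otherwise. The requirements are given by $r_i(s,a)=\ind(s=i)$ and $c_i=1/(2m)$, and the objective $r_0(a)$ depends only on the action. We denote by $\calM$ the class of feasible monitoring problems that have an optimal multiplier in $[0,1]^m$. It contains every feasible monitoring problem with $r_0\equiv0$.
\end{example}

Rewards are often tuned by trial and error, so we allow the designer several attempts. A \emph{design procedure with $R$ rounds} is a deterministic rule that knows everything about the monitoring problem except the laws $y_a$. In each round it submits an augmentation and a criterion. It receives a deterministic $\delta$-optimal policy, together with the laws of all actions that this policy uses. Later submissions may depend on all earlier answers.

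\begin{theorem}\label{thm_main}
Let $\eta\in(0,1/4]$ and $\delta\in(0,1]$. Consider a design procedure with $R$ rounds whose augmentations have at most $N$ memory states. Write $D=(m+1)N$ and $k=R\lceil\log_2(2/\delta)\rceil$. Assume that
\begin{description}
\item[(A1)] The submitted rewards take values in $[0,1]$.
\item[(A2)] The number of actions satisfies $|\calA|\ge(k+1)D^2$.
\item[(A3)] Memory, precision and rounds satisfy
\begin{equation}\label{eqn_tradeoff}
9k^3\ln(4RD^2)\le\eta^3m .
\end{equation}
\end{description}
Then there is a monitoring problem with $r_0\equiv0$ and an action $a^\star$ whose repetition is strictly feasible,
\begin{equation}\label{eqn_good_action}
y_{a^\star,i}=\frac{2}{3m}>c_i\qquad\text{for all }i\in[m],
\end{equation}
on which every round can be answered with a $\delta$-optimal policy that never plays $a^\star$. Moreover, there is a set $\calU$ of at least $(1-\eta)m$ regions such that any agent that never plays $a^\star$ satisfies
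\begin{equation}\label{eqn_neglect}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ind(s_t\in\calU)\le\eta\quad\text{a.s.}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

The regions in $\calU$ are owed almost half of the agent's time and receive a fraction at most $\eta$. This holds for each returned policy. It also holds for any rule that mixes them or switches among them, however much memory that rule has.

Assumption (A1) fixes the scale on which $\delta$ is measured. Assumption (A2) prevents the memory from listing the actions one by one. It follows from (A3) whenever $|\calA|\ge2^m$, because
\[
\ln\big((k+1)D^2\big)\le k\ln(4D^2)\le m\ln2 .
\]
Action sets of this size arise as soon as the agent makes $m$ binary decisions at a time. The assumption is also harmless for a design whose memory does not grow with $|\calA|$, as is the case for multipliers. Assumption (A3) is the trade-off itself. For a single round it gives the following bound.

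\begin{corollary}\label{cor_main}
Let $|\calA|\ge2^m$ and $\delta\in(0,1]$. Suppose that an augmentation has rewards in $[0,1]$ and that, under some fixed criterion, all its $\delta$-optimal policies have $\viol(\pi)\le1/3$ on every feasible monitoring problem with $r_0\equiv0$. Then
\begin{equation}\label{eqn_corollary}
\ln N\ge\frac{m}{18000\,\lceil\log_2(2/\delta)\rceil^3}-\ln(2m+2).
\end{equation}
\end{corollary}
\begin{proof}
Otherwise (A3), and hence (A2), holds with $R=1$ and $\eta=1/10$. Theorem~\ref{thm_main} then gives a $\delta$-optimal policy with $\viol(\pi)\ge0.45-0.1>1/3$.
\end{proof}

A fixed tolerance thus requires $2^{\Omega(m)}$ memory states, and a tolerance polynomially small in $m$ requires $\Omega(m/\log^3m)$ bits. With polynomially many memory states, the tolerance would have to be $\exp(-\Omega((m/\log m)^{1/3}))$.

The scope of these statements deserves care. They are asymptotic in $m$, and we have not optimized the constants. They bound the size of the augmented state, and say nothing against a function approximator that generalizes over it or an algorithm that handles the constraints directly. They also need $\delta>0$. Exact maximization is treated, for penalties, in Section~\ref{sec_prices}.

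\subsection{Augmentation with Rounded Multipliers}\label{sec_upper}

To see that the bound is of the right order, we put the multipliers of A-CRL on a grid. This construction applies to general finite MDPs. Fix an integer $K\ge1$ and constants $\Lambda\ge0$ and $H\ge2$. The memory is a vector of counters $z\in\{0,\dots,K\}^m$, started at zero. After the pair $(s,a)$, each counter is updated with fresh randomness according to
\begin{equation}\label{eqn_counter}
z_i'=\begin{cases}
\min\{z_i+1,K\}&\text{with probability }c_i/H,\\
\max\{z_i-1,0\}&\text{with probability }r_i(s,a)/H,\\
z_i&\text{otherwise.}
\end{cases}
\end{equation}
The reward is the Lagrangian reward of \cite{acrl},
\begin{equation}\label{eqn_lagrangian_reward}
\rho=r_0(s,a)+\sum_{i=1}^m\lambda_i\big(r_i(s,a)-c_i\big),\qquad\lambda_i=\frac{\Lambda+1}{K+1}\,z_i .
\end{equation}
Away from the ends of the grid, the mean increment of $\lambda_i$ is proportional to $c_i-r_i(s,a)$, which is a dual descent step. Unlike in the training phase of A-CRL, the solver here sees the multipliers move.

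\begin{theorem}\label{thm_upper}
Assume that
\begin{description}
\item[(B1)] There is an optimal multiplier $\lambda^\star\in[0,\Lambda]^m$.
\item[(B2)] Some stationary policy $\pi^\star$ on $\calS$ solves \eqref{eqn_crl} and has bias functions $b_i:\calS\to[0,H]$, meaning that $V_i(\pi^\star)+b_i(s)=\E_{\pi^\star}[r_i(s,a)+b_i(s')\mid s]$ for all $s\in\calS$ and $i\in[m]$.
\end{description}
Then every policy that is $\delta$-optimal for the average criterion of \eqref{eqn_counter}--\eqref{eqn_lagrangian_reward} is an $\eps$-solution, with
\begin{equation}\label{eqn_upper}
\eps=\delta+\frac{2(\Lambda+1)\|c\|_1}{K+1}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_upper}.
\end{proof}

Problems in $\calM$ satisfy these assumptions with $\Lambda=1$ and $H=2$. Indeed, their values are linear in the limiting action frequencies. Drawing actions independently from optimal frequencies therefore solves \eqref{eqn_crl}, with $b_i(s)=\ind(s=i)$. In this case \eqref{eqn_upper} reads $\eps=\delta+2/(K+1)$, and $\rho$ lies in $[-2,3]$. After rescaling $\rho$ to $[0,1]$, we find that $\lceil4/\eps\rceil^m$ memory states and tolerance $\eps/10$ suffice.

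\begin{remark}
Fix $\eps\le1/3$ and $0<\delta\le\eps/10$, and let $|\calA|\ge2^m$. The smallest number of bits with which a reward in $[0,1]$ makes all $\delta$-optimal policies $\eps$-solutions on $\calM$ is $\Theta(m)$. Multipliers are optimal among all augmentations, up to a constant factor in the number of bits.
\end{remark}

\section{Discussions and Implications}\label{sec_discussion}

The reason for Theorem~\ref{thm_main} is that the optimal value of an augmented MDP has a short certificate. Its Bellman equation compares actions through a limited number of weight vectors, which say how much a visit to each region is worth. If one of these vectors is concentrated, an action aimed at a single region beats uniform coverage. If it is spread out, covering a small random sample of regions is nearly as good as covering them all, and one sample serves for all the vectors at once.

Adding sampled actions changes the value function, and the new weight vectors may well detect the sample. The proof shows that each such reaction can be made to cost half of the advantage that uniform coverage could still have. After $k$ reactions that advantage is at most $2^{-k}$, while the $k$ samples still miss most regions.

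\subsection{The Role of the Tolerance}

One might hope that a real solver would not pick the bad policy among the $\delta$-optimal ones. The same instance, however, defeats every exact solver once the reward is slightly perturbed.

Take $R=1$ and the average criterion, and lower the reward of $a^\star$ by $\delta/\eta$. The policy of Theorem~\ref{thm_main} keeps its value, which is at least $J_1^\star-\delta$. A policy that plays $a^\star$ with frequency $f$ now earns at most $J_1^\star-f\delta/\eta$. Hence \emph{every} optimal policy of the perturbed reward has $f\le\eta$. Since all other actions enter $\calU$ with probability at most $\eta$, such a policy has $\sum_{i\in\calU}V_i(\pi)\le2\eta$. For fixed $\eta$ and polynomially many memory states, a perturbation smaller than any inverse power of $m$ is enough.

\subsection{Recovering Multipliers from a Penalty}\label{sec_prices}

We call an augmentation for monitoring a \emph{penalty} if it has the form
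\begin{equation}\label{eqn_penalty}
q=q(z'\mid x,s'),\qquad\rho(x,a,s')=r_0(a)+\psi(x,s'),
\end{equation}
where $q$, $\psi$ and the distribution of $z_0$ depend neither on $r_0$ nor on the laws. In words, the memory watches the constraint rewards and adds a term to the objective. The function $\psi$ may be arbitrarily large. The augmentation \eqref{eqn_counter}--\eqref{eqn_lagrangian_reward} is a penalty.

A penalty is \emph{$\eps$-accurate} if, on each problem of $\calM$, at least one policy that exactly maximizes $J_1$ is an $\eps$-solution. This lets the designer break ties favorably.

Throughout this subsection $|\calA|>2^m$. Consider the \emph{reference problem} with actions $\{0\}\cup\{-1,1\}^m\subset\setR^m$, any further actions being copies of $0$, and
\begin{equation}\label{eqn_reference}
y_{a,i}=\frac{1+a_i}{2m},\qquad r_0(a)=-\ind(a\ne0).
\end{equation}
Let $h:\calX\to\setR$ be the optimal value function of the penalty on this problem under $J_\beta$, for $\beta<1$. The additional return from landing in region $i$ instead of the base is
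\begin{equation}\label{eqn_price}
\hat\lambda_{\beta,i}(x)\triangleq\psi(x,i)-\psi(x,0)+\frac{\beta}{1-\beta}\sum_{z'}\Big(q(z'\mid x,i)h(i,z')-q(z'\mid x,0)h(0,z')\Big).
\end{equation}
This is the multiplier that the penalty implicitly applies at $x$. The next result says that these implicit multipliers fill the cube, whether or not the designer had duality in mind.

\begin{proposition}\label{prop_prices}
Consider an $\eps$-accurate penalty with $0<\eps\le1/25$. For every $\lambda\in[0,1]^m$ and all $\beta$ close enough to $1$, there is an augmented state $x$ with
\begin{equation}\label{eqn_net}
\frac1m\big\|\hat\lambda_\beta(x)-\lambda\big\|_1\le6\eps\ln(1/\eps).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app_penalty}.
\end{proof}

Counting the states needed to fill the cube gives the second lower bound.

\begin{theorem}\label{thm_penalty}
For every $m\ge1$ and $0<\eps\le1/25$, the smallest number $N^\star$ of memory states of an $\eps$-accurate penalty satisfies
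\begin{equation}\label{eqn_two_sided}
\left(\frac{1}{66\,\eps\ln(1/\eps)}\right)^m\le N^\star\le\left\lceil\frac2\eps\right\rceil^m .
\end{equation}
In particular, $\log_2N^\star=(1+o(1))\,m\log_2(1/\eps)$ as $\eps\to0$, uniformly in $m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_penalty}.
\end{proof}

\subsection{Randomly Chosen Designs}

Definition~\ref{def_aug} allows random memory updates, but Theorem~\ref{thm_main} builds the hard problem after the design is known. This leaves room for a design drawn at random, such as one that hashes the constraints into a few counters. We rule this out for \emph{blind} augmentations, meaning those in which $q$ and $\rho$ do not depend on the action.

\begin{proposition}\label{prop_random}
Let $\eta\in(0,1/4]$, $|\calA|\ge2^m$ and $D=(m+1)N$. Let $k\ge1$ be an integer with $9k^3\ln(2^{k+2}D)\le\eta^3m$. There is a distribution over monitoring problems, each having $r_0\equiv0$ and an action $a^\star$ and set $\calU$ as in \eqref{eqn_good_action}--\eqref{eqn_neglect}, with the following property. For every blind augmentation with $N$ memory states and rewards in $[0,1]$, and every $\beta\in[0,1]$,
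\begin{equation}
\E\Big[J_\beta^\star-\max\big\{J_\beta(\pi):\pi\text{ never plays }a^\star\big\}\Big]\le3\cdot2^{-k}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app_random}.
\end{proof}

The distribution does not depend on the design. By averaging and Markov's inequality, any random blind design has a fixed problem on which, with probability at least $1-3\cdot2^{-k}/\delta$, some $\delta$-optimal policy satisfies \eqref{eqn_neglect}.

\subsection{Dual Methods and Policy Switching}

Two standard approaches sit at opposite ends of \eqref{eqn_tradeoff}. Dual descent with an RL solver has $N=1$ and many rounds. A-CRL on a finite grid has $R=1$: its memory is a multiplier that is drawn at time zero and held fixed during training, and its execution phase switches among the resulting policies. Theorem~\ref{thm_main} covers both, as well as their hybrids. When $|\calA|\ge2^m$, any of them that guarantees violation at most $1/3$ must have
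\begin{equation}
R^3\,\log^3(2/\delta)\,\log(2mNR)=\Omega(m).
\end{equation}
Hence, with a tolerance polynomially small in $m$, one cannot reduce the number of retrainings to a power of $\log m$ without carrying $m/\operatorname{polylog}(m)$ bits of state.

\section{Numerical Example}

The two kinds of actions in the proof already defeat the two most natural ways of saving memory. The following numbers are computed in closed form. Let $m=1000$, so that each region is owed $5\times10^{-4}$ of the time, and let $a^\star$ be as in \eqref{eqn_good_action}.

Suppose first that the designer attends to the regions in turns. The memory cycles through $1,\dots,m$, and the agent earns $1$ when it lands in the current region. Action $a^\star$ earns $1/1500$ per step. Let the other actions each reach one region with probability $0.1$ and the base otherwise, with one such action for every region. The optimal policy uses only these and earns $0.1$. Each region then receives $10^{-4}$ of the time, and the violation is $0.4$ out of a possible $0.5$.

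Suppose instead that the designer pools the regions into ten groups of $100$ and applies \eqref{eqn_counter}--\eqref{eqn_lagrangian_reward} to the groups. Let the only alternative to $a^\star$ be an action that reaches a fixed representative of each group with probability $1/15$. The two actions induce the same distribution over groups, so repeating the alternative is optimal. It never visits $990$ regions, and the violation is $0.495$.

Finally, \eqref{eqn_two_sided} places the number of bits per constraint of the best penalty in $[1.1,\,11.0]$ for $\eps=10^{-3}$, in $[10.0,\,21.0]$ for $\eps=10^{-6}$, and in $[19.4,\,30.9]$ for $\eps=10^{-9}$.

\section{Conclusions}

We have determined how much state augmentation it takes to replace constraints with a reward. At fixed accuracy and tolerance, every design needs a number of memory states exponential in the number of constraints, even for monitoring problems that one action solves. For penalties, each constraint costs $\log_2(1/\eps)$ bits to first order, and the multipliers can be read off the value function. Rounded Lagrange multipliers attain both limits. We have not determined the best power of $\log(1/\delta)$ in \eqref{eqn_corollary}, and our bounds do not cover exact maximization of designs other than penalties.

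\appendices

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

We first set up notation that is shared with Appendices~\ref{app_penalty} and~\ref{app_random}. We use two standard facts on finite MDPs \cite{puterman}. Each criterion $J_\beta$, $\beta\in[0,1]$, is maximized by a deterministic stationary policy. For each stationary policy, $J_\beta(\pi)\to J_1(\pi)$ as $\beta\to1$. Since there are finitely many deterministic stationary policies, it follows that $J_\beta^\star\to J_1^\star$.

Fix an augmentation for monitoring and a discount $\beta<1$. For $h:\calX\to\setR$, let $\mu(h)\triangleq\E[h(x_0)]$ and define
\begin{align}
Q_h(x,a,s')&\triangleq(1-\beta)\rho(x,a,s')+\beta\sum_{z'}q(z'\mid x,a,s')\,h(s',z'),\\
w_h(x,a)&\triangleq\big(Q_h(x,a,i)-Q_h(x,a,0)\big)_{i\in[m]},\\
B_h(x,a,y)&\triangleq Q_h(x,a,0)+y^\top w_h(x,a).\label{eqn_backup}
\end{align}
Thus $B_h(x,a,y)$ is the Bellman backup that action $a$ would have if its law were $y$. Given $h$, neither $Q_h$ nor $w_h$ depends on the laws. For each law $y$, the map $h\mapsto B_h(x,a,y)$ is $\beta$-Lipschitz in the maximum norm.

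\begin{lemma}\label{lem_comparison}
\emph{(a)} If $B_h(x,a,y_a)\le h(x)$ for all $x$ and $a$, then $J_\beta^\star\le\mu(h)$.
\emph{(b)} If $\pi$ is deterministic and $B_h(x,\pi(x),y_{\pi(x)})\ge h(x)+(1-\beta)\theta$ for all $x$, then $J_\beta(\pi)\ge\mu(h)+\theta$.
\end{lemma}
\begin{proof}
For every policy, telescoping gives
\[
J_\beta(\pi)-\mu(h)=\E_\pi\Big[\sum_{t\ge0}\beta^t\big(B_h(x_t,a_t,y_{a_t})-h(x_t)\big)\Big].
\]
Both claims follow.
\end{proof}

Section~\ref{app_sample} shows that actions supported on a small sample fit between two nearby levels of uniform coverage. Section~\ref{app_halving} uses this to halve the gap between a policy and an upper bound on the optimal value. Section~\ref{app_finish} repeats that step and then adds $a^\star$.

\subsection{Sampled Actions}\label{app_sample}

Define levels $u_j$ for $0\le j\le k$ and $v_j$ for $0\le j<k$ by
\begin{equation}\label{eqn_levels}
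\frac1{u_j}=1+\frac{j}{2k},\qquad\frac1{v_j}=\frac1{u_j}+\frac1{4k}=\frac1{u_{j+1}}-\frac1{4k}.
\end{equation}
They decrease from $u_0=1$ to $u_k=2/3$. Let $e_1,\dots,e_m$ be the standard basis of $\setR^m$. For a sample $I=(i_1,\dots,i_n)\in[m]^n$, consider the following finite sets of laws, all of which contain $0$:
\begin{align}
\calY_j&\triangleq\{\eta e_i:i\in[m]\}\cup\Big\{\frac{u_j}{m}\sum_{i\in C}e_i:C\subseteq[m]\Big\},\\
\calY_{j,I}&\triangleq\{\eta e_i:i\in[m]\}\cup\Big\{\frac{v_j}{n}\sum_{l\in C}e_{i_l}:C\subseteq[n]\Big\}.
\end{align}
Every law in $\calY_{j,I}$ puts mass at most $\eta$ on the regions outside the sample. Writing $w^+$ for the positive part of $w\in\setR^m$, the maxima of $y^\top w$ over these two sets are
\begin{equation}
M_j(w)=\max\Big\{\eta\|w^+\|_\infty,\ \frac{u_j}{m}\sum_{i=1}^mw_i^+\Big\},\qquad
M_{j,I}(w)=\max\Big\{\eta\|w^+\|_\infty,\ \frac{v_j}{n}\sum_{l=1}^nw_{i_l}^+\Big\}.
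\end{equation}
Note that $0\le M_{j+1}\le M_j$.

\begin{lemma}\label{lem_sample}
Fix $w\in\setR^m$ and $j<k$, and let $I$ be uniform on $[m]^n$. With probability at least $1-2\exp(-n\eta^2/(8k^2))$,
\begin{equation}\label{eqn_sandwich}
M_{j+1}(w)\le M_{j,I}(w)\le M_j(w).
\end{equation}
\end{lemma}
\begin{proof}
The claim is trivial if $w^+=0$. Otherwise, let $\bar w=\frac1m\sum_iw_i^+$ and $\hat w=\frac1n\sum_lw_{i_l}^+$. By Hoeffding's inequality \cite{hoeffding}, with the stated probability,
\[
|\hat w-\bar w|\le\frac{\eta\|w^+\|_\infty}{4k}.
\]
On this event, \eqref{eqn_levels} gives
\[
\hat w\le\frac{M_j(w)}{u_j}+\frac{M_j(w)}{4k}=\frac{M_j(w)}{v_j},
\qquad
\bar w\le\frac{M_{j,I}(w)}{v_j}+\frac{M_{j,I}(w)}{4k}=\frac{M_{j,I}(w)}{u_{j+1}}.
\]
The term $\eta\|w^+\|_\infty$ is common to the three maxima, so \eqref{eqn_sandwich} follows.
\end{proof}

For the rest of this appendix we set
\begin{equation}
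n=\big\lfloor8k^2\eta^{-2}\ln(4RD^2)\big\rfloor+1\le9k^2\eta^{-2}\ln(4RD^2).
\end{equation}
Then $kn\le\eta m$ by (A3). By a union bound, for any $2RD^2$ or fewer vectors there is a sample that satisfies \eqref{eqn_sandwich} for all of them. Let $\calY$ be the union of all the sets $\calY_j$ and $\calY_{j,I}$. It is finite and does not depend on the augmentations.

\subsection{Halving the Gap}\label{app_halving}

We build the monitoring problem while answering the procedure. By adding unreachable memory states, we may assume that $|\calX|=D$ in every round. In this subsection each round has a discount $\beta<1$. The symbols $Q$, $w$, $B$, $\mu$ and $J_\beta$ always refer to the augmentation of the round to which their function or policy belongs. Define
\begin{equation}
G_h^j(x,a)\triangleq\max_{y\in\calY_j}B_h(x,a,y)=Q_h(x,a,0)+M_j\big(w_h(x,a)\big).
\end{equation}

\begin{definition}\label{def_config}
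A \emph{configuration of order $j$} consists of laws $y_a\in\calY$ for $a\in\calA$, a set $\calF\subseteq\calA$ of \emph{free} actions, a set $\calI\subseteq[m]$, and, for each round begun so far, a function $h$ and a deterministic policy $\pi$. Actions outside $\calF$ are called \emph{fixed}. We require that
\begin{description}
\item[(I1)] Every free action has $y_a=0$, and at most $1+jD^2$ actions are fixed.
\item[(I2)] $|\calI|\le jn$, and $\sum_{i\notin\calI}y_{a,i}\le\eta$ for every action $a$.
\item[(I3)] For each round and each $x$, we have $B_h(x,a,y_a)\le h(x)$ if $a$ is fixed and $G_h^j(x,a)\le h(x)$ if $a$ is free.
\item[(I4)] The policy of each round uses only fixed actions.
\end{description}
The \emph{gap} of a round is $\mu(h)-J_\beta(\pi)$.
\end{definition}

Condition (I3) says that $\mu(h)$ remains an upper bound on the optimal value if free actions are later given laws from $\calY_j$.

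\begin{lemma}\label{lem_halving}
Let $j<k$. Any configuration of order $j$ in which a round has begun can be turned into one of order $j+1$ in which the gap of the latest round is at most half as large. Fixed actions remain fixed and keep their laws, and the pairs $(h,\pi)$ of earlier rounds do not change.
\end{lemma}
\begin{proof}
Let $(h,\pi)$ belong to the latest round. By (A2) and (I1), $|\calF|\ge2D^2-1\ge D$. For that round, define an operator on functions $f:\calX\to\setR$ by
\begin{equation}\label{eqn_operator}
(\Gamma f)(x)\triangleq\max\Big\{\max_{a\in\calA}B_f(x,a,y_a),\ \ D\text{-th largest entry of }\big(G_f^{j+1}(x,a)\big)_{a\in\calF}\Big\}.
\end{equation}
Maxima and order statistics are $1$-Lipschitz in the maximum norm. Hence $\Gamma$ is a $\beta$-contraction and has a fixed point $g$. For each $x$, let $\calF_x$ consist of $D$ free actions with the largest values of $G_g^{j+1}(x,a)$, with ties broken arbitrarily. We compare $\mu(g)$ with the midpoint $\omega\triangleq(\mu(h)+J_\beta(\pi))/2$.

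\emph{Case 1: $\mu(g)\le\omega$.} We lower the upper bound. Replace $h$ with $g$, and fix the at most $D^2$ actions in $\bigcup_x\calF_x$, keeping their zero laws. The gap is at least halved, and (I1), (I2) and (I4) hold.

Since $g=\Gamma g$, every action satisfies $B_g(x,a,y_a)\le g(x)$. An action that remains free lies outside $\calF_x$, so it satisfies $G_g^{j+1}(x,a)\le g(x)$. This is (I3) for the latest round. For earlier rounds, (I3) persists because $0\in\calY_j$ and $M_{j+1}\le M_j$.

\emph{Case 2: $\mu(g)>\omega$.} We construct a better policy $\pi'$. Let $\calX_1$ be the set of states at which the first term of \eqref{eqn_operator}, evaluated at $g$, equals $g(x)$. For $x\in\calX_1$, let $\pi'(x)$ attain that term.

Now go through the states of $\calX_2\triangleq\calX\setminus\calX_1$ one at a time. For each, choose $\pi'(x)\in\calF_x$ different from all values of $\pi'$ chosen so far, including those on $\calX_1$. This is possible because at most $D-1$ values have been chosen. On $\calX_2$ the second term of \eqref{eqn_operator} equals $g(x)$, so
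\begin{equation}\label{eqn_good_label}
G_g^{j+1}(x,\pi'(x))\ge g(x)\qquad\text{for }x\in\calX_2.
\end{equation}

Collect the vectors $w_g(x,\pi'(x))$ for $x\in\calX_2$. Add the vectors $w_{\tilde h}(\tilde x,\pi'(x))$, where $x\in\calX_2$, $\tilde h$ is the function of any round begun so far (including $h$), and $\tilde x$ is any state of that round. There are at most $D+RD^2\le2RD^2$ vectors, so some sample $I$ satisfies \eqref{eqn_sandwich} for all of them.

For each $x\in\calX_2$, give the action $\pi'(x)$ a law in $\calY_{j,I}$ that maximizes $y^\top w_g(x,\pi'(x))$. These actions are free, distinct, and not used by $\pi'$ on $\calX_1$, so the assignments do not conflict. Fix all actions used by $\pi'$, add the entries of $I$ to $\calI$, and replace $\pi$ with $\pi'$. Conditions (I1), (I2) and (I4) hold at order $j+1$.

To check (I3), let $a$ be an action that has just received a law. For every $\tilde h$ and $\tilde x$ as above, the right inequality of \eqref{eqn_sandwich} and the fact that $a$ was free give
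\[
B_{\tilde h}(\tilde x,a,y_a)\le Q_{\tilde h}(\tilde x,a,0)+M_{j,I}\big(w_{\tilde h}(\tilde x,a)\big)\le G_{\tilde h}^j(\tilde x,a)\le\tilde h(\tilde x).
\]
For all other actions, (I3) persists because $0\in\calY_j$ and $M_{j+1}\le M_j$.

It remains to bound the gap. For $x\in\calX_2$ and $a=\pi'(x)$, the left inequality of \eqref{eqn_sandwich} and \eqref{eqn_good_label} give
\[
B_g(x,a,y_a)=Q_g(x,a,0)+M_{j,I}\big(w_g(x,a)\big)\ge G_g^{j+1}(x,a)\ge g(x).
\]
For $x\in\calX_1$, the law of $\pi'(x)$ has not changed, so its backup still equals $g(x)$. Lemma~\ref{lem_comparison}(b) yields $J_\beta(\pi')\ge\mu(g)>\omega$. Since $h$ is unchanged, the gap is at least halved.
\end{proof}

\subsection{Completing the Construction}\label{app_finish}

Start with all laws equal to zero, one fixed action $a^\circ$, $\calI=\emptyset$ and no rounds. This is a configuration of order $0$.

Suppose the procedure submits an augmentation. If its criterion is discounted, we use that discount. If its criterion is $J_1$, we choose $\beta<1$ such that
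\begin{equation}\label{eqn_abel}
|J_\beta(\pi)-J_1(\pi)|\le\delta/4
\end{equation}
for all deterministic policies $\pi$ and all assignments of laws from $\calY$ to the actions. Such a $\beta$ exists because there are finitely many of each.

Begin the round with $h\equiv1$ and $\pi\equiv a^\circ$. By (A1), every backup of $h$ is at most $1$ and $J_\beta(\pi)\ge0$. Thus (I3) and (I4) hold and the gap is at most $1$. Apply Lemma~\ref{lem_halving} $\lceil\log_2(2/\delta)\rceil$ times, which brings the gap to at most $\delta/2$. Return the resulting policy and the laws of its actions. These actions are fixed, so neither the answer nor the value of the policy changes afterwards.

After $R$ rounds the configuration has order $k$. By (A2) and (I1), at least $D^2-1\ge1$ actions are still free. Call one of them $a^\star$ and give it the law
\[
y_{a^\star}=\frac{u_k}{m}\sum_{i=1}^me_i\in\calY_k ,
\]
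which is \eqref{eqn_good_action}. Together with $r_0\equiv0$, this defines the monitoring problem.

By (I3) and Lemma~\ref{lem_comparison}(a), every round has $J_\beta^\star\le\mu(h)$ in this final problem. Its returned policy is therefore $\delta/2$-optimal for $J_\beta$. If the round asked for $J_1$, the policy is $\delta$-optimal by \eqref{eqn_abel}. So all answers are valid for the final problem, and by (I4) none of them plays $a^\star$.

Finally, let $\calU=[m]\setminus\calI$. By (I2), $|\calU|\ge m-kn\ge(1-\eta)m$, and every action other than $a^\star$ leads into $\calU$ with probability at most $\eta$. For an agent that never plays $a^\star$, the conditional probability of $s_{t+1}\in\calU$ given the past is thus at most $\eta$ at all times. The strong law for bounded martingale differences gives \eqref{eqn_neglect}. \hfill$\square$

\section{Proof of Theorem~\ref{thm_upper}}\label{app_upper}

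Write $\langle\cdot\rangle_\pi$ for the long-run expected average under $\pi$. The one-step increment of any function on $\calX$ has average zero. Fix $i$ and abbreviate $z=z_i$, $r=r_i(s,a)$ and $c=c_i$. From \eqref{eqn_counter},
\begin{align}
H\,\E[z'-z\mid x,a]&=c\ind(z<K)-r\ind(z>0)\ge c-r-c\ind(z=K),\label{eqn_drift1}\\
H\,\E\Big[\frac{z'(z'+1)}2-\frac{z(z+1)}2\,\Big|\,x,a\Big]&=c-z(r-c)-c(K+1)\ind(z=K).\label{eqn_drift2}
\end{align}
Averaging \eqref{eqn_drift1} gives $c\langle\ind(z=K)\rangle_\pi\ge[c-V_i(\pi)]_+$. Averaging \eqref{eqn_drift2} then gives, for every policy,
\begin{equation}\label{eqn_any_policy}
\langle z(r-c)\rangle_\pi\le c-(K+1)\big[c-V_i(\pi)\big]_+ .
\end{equation}

Next run $\pi^\star$, ignoring the memory, and put $f=H-b_i\in[0,H]$. Since $V_i(\pi^\star)\ge c$, (B2) gives $\E[f(s')-f(s)\mid x]\le\E[r-c\mid x]$. The counter increases with probability at most $c/H$, so $\E[(z'-z)f(s')\mid x]\le c$. Hence
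\[
\E\big[z'f(s')-zf(s)\mid x\big]\le\E[z(r-c)\mid x]+c,
\]
and averaging yields
\begin{equation}\label{eqn_star_policy}
\langle z(r-c)\rangle_{\pi^\star}\ge-c .
\end{equation}

Multiply \eqref{eqn_any_policy} and \eqref{eqn_star_policy} by $(\Lambda+1)/(K+1)$ and sum over $i$. With $\sigma\triangleq(\Lambda+1)\sum_ic_i/(K+1)$, we obtain
\[
J_1(\pi)\le V_0(\pi)-(\Lambda+1)\viol(\pi)+\sigma,\qquad J_1^\star\ge J_1(\pi^\star)\ge P^\star-\sigma .
\]
A $\delta$-optimal policy therefore satisfies $V_0(\pi)-(\Lambda+1)\viol(\pi)\ge P^\star-\eps$, where $\eps=\delta+2\sigma$. In particular $V_0(\pi)\ge P^\star-\eps$. By (B1) and \eqref{eqn_multiplier}, $V_0(\pi)\le P^\star+\Lambda\viol(\pi)$, so $\viol(\pi)\le\eps$ as well. \hfill$\square$

\section{Proofs of Proposition~\ref{prop_prices} and Theorem~\ref{thm_penalty}}\label{app_penalty}

Put $\kappa\triangleq\eps\ln(1/\eps)$. For $\eps\le1/25$ we have $3\eps\le\kappa\le0.13$.

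\begin{proof}[Proof of Proposition~\ref{prop_prices}]
Fix $\lambda\in[0,1]^m$. We keep the laws of the reference problem and vary its objective. Let $\phi(0)=0$, and let $\phi(a)=1-\lambda^\top a/(2m)\in[1/2,3/2]$ for $a\ne0$. For $\tau\in(0,1]$ define
\begin{equation}
r_0^\tau(a)\triangleq-\frac{\lambda^\top a}{2m}-\tau\phi(a)\in[-1,1].
\end{equation}
At $\tau=1$ this is the reference objective \eqref{eqn_reference}, whatever $\lambda$ is. Write $J_\beta^\star(\tau)$ for the optimal value of the penalty with objective $r_0^\tau$. We bound the change of this value between $\tau=1$ and $\tau=\eps$ in two ways.

\emph{Accuracy bounds the change from above.} Let $\Phi(\pi)\ge0$ be the long-run expected average of $\phi(a_t)$. Since $V_i(\pi)-c_i$ is the average of $a_{t,i}/(2m)$, every policy satisfies
\begin{equation}\label{eqn_fee}
V_0(\pi)+\sum_{i=1}^m\lambda_i\big(V_i(\pi)-c_i\big)=-\tau\Phi(\pi)\le0 .
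\end{equation}
Repeating action $0$ is feasible and has objective $0$. Hence $P^\star=0$, the vector $\lambda$ is an optimal multiplier, and the problem belongs to $\calM$. By \eqref{eqn_fee}, every $\eps$-solution has $\tau\Phi(\pi)\le2\eps$.

By \eqref{eqn_penalty}, the dynamics on $\calX$ do not depend on $\tau$, and $J_1(\pi)$ is affine in $\tau$ with slope $-\Phi(\pi)$. So $J_1^\star(\tau)$ is convex and piecewise affine. Wherever it is differentiable, its derivative is $-\Phi(\pi)$ for every optimal $\pi$. One optimal policy is an $\eps$-solution, so the derivative is at least $-2\eps/\tau$. Integrating,
\begin{equation}\label{eqn_envelope}
J_1^\star(\eps)-J_1^\star(1)\le2\kappa .
\end{equation}

\emph{A missing multiplier bounds the change from below.} Suppose that for some $\beta<1$ no state satisfies \eqref{eqn_net}. Let $h$ be the optimal value function of the reference problem for this $\beta$. Write $B^\tau(x,a)$ for the backup $B_h(x,a,y_a)$ under the objective $r_0^\tau$, so that $h(x)=\max_aB^1(x,a)$. By \eqref{eqn_penalty} and \eqref{eqn_price}, $w_h(x,a)=(1-\beta)\hat\lambda_\beta(x)$ for all $a$ and $\tau$. Therefore
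\begin{equation}\label{eqn_advantage}
B^\tau(x,a)=B^1(x,0)+(1-\beta)\Big[\frac{(\hat\lambda_\beta(x)-\lambda)^\top a}{2m}-\tau\phi(a)\Big].
\end{equation}
We choose an action at each $x$. If $h(x)=B^1(x,0)$, take $a\in\{-1,1\}^m$ with the signs of $\hat\lambda_\beta(x)-\lambda$. As \eqref{eqn_net} fails, \eqref{eqn_advantage} gives
\[
B^\eps(x,a)-h(x)\ge(1-\beta)\Big(3\kappa-\frac{3\eps}2\Big)\ge(1-\beta)\frac{5\kappa}2 .
\]
Otherwise $h(x)=B^1(x,a)$ for some $a\ne0$. For that action,
\[
B^\eps(x,a)-h(x)=(1-\beta)(1-\eps)\phi(a)\ge(1-\beta)\frac{1-\eps}2\ge(1-\beta)\frac{5\kappa}2 .
\]
Lemma~\ref{lem_comparison}(b) now gives $J_\beta^\star(\eps)\ge J_\beta^\star(1)+5\kappa/2$. If this happened along a sequence $\beta\to1$, the limit would contradict \eqref{eqn_envelope}. Hence \eqref{eqn_net} holds at some state for all $\beta$ close enough to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_penalty}]
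The upper bound is Theorem~\ref{thm_upper} with $\delta=0$, $\Lambda=1$, $H=2$ and $K+1=\lceil2/\eps\rceil$.

For the lower bound, take an $\eps$-accurate penalty with $N$ memory states. Let $C_\beta$ be the union of the $\ell_1$ balls of radius $6\kappa m$ around the $(m+1)N$ points $\hat\lambda_\beta(x)$. Each ball has volume $(12\kappa m)^m/m!\le(12e\kappa)^m$. By Proposition~\ref{prop_prices}, each point of $[0,1]^m$ lies in $C_\beta$ for all $\beta$ close enough to $1$. Fatou's lemma, applied along a sequence $\beta\to1$, gives
\[
1\le(m+1)N(12e\kappa)^m\le N(24e\kappa)^m\le N(66\kappa)^m .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop_random}}\label{app_random}

We use the sets of laws of Section~\ref{app_sample}, now with $n=\lfloor8k^2\eta^{-2}\ln(2^{k+2}D)\rfloor+1$. The hypothesis gives $kn\le\eta m$. Draw uniform samples $I_0,\dots,I_{k-1}\in[m]^n$ and fair bits $\xi_0,\dots,\xi_{k-1}$, all independently. Set $\calE_0=\{0\}$ and
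\[
\calE_{j+1}=\begin{cases}\calE_j&\text{if }\xi_j=0,\\ \calE_j\cup\calY_{j,I_j}&\text{if }\xi_j=1.\end{cases}
\]
The random problem has one action for each law in $\calE_k$ and the action $a^\star$ of \eqref{eqn_good_action}. This takes at most $m+2+k2^n\le2^m$ actions, and the remaining ones have law $0$. Taking $\calU$ to be the regions outside all the samples, \eqref{eqn_neglect} holds as in Section~\ref{app_finish}.

Fix a blind augmentation and $\beta<1$. Its optimal value depends only on the set $\calE$ of available laws, and we denote it by $\val(\calE)$. Since $y_{a^\star}\in\calY_k$, it suffices to bound $\E[\Delta_k]$, where
\[
\Delta_j\triangleq\val(\calE_j\cup\calY_j)-\val(\calE_j)\in[0,1].
\]

Condition on $\calE_j$. Let $h$ and $g$ be the optimal value functions for the sets $\calE_j\cup\calY_j$ and $\calE_j\cup\calY_{j+1}$, respectively. The vectors $w_h$ and $w_g$ do not depend on the action, so there are at most $2D$ of them. By Lemma~\ref{lem_sample}, the sample $I_j$ satisfies \eqref{eqn_sandwich} for all of them with probability at least $1-2^{-k}$. This event is independent of $\xi_j$. Suppose that it occurs.

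If $\xi_j=0$, then $\Delta_{j+1}=\mu(g)-\val(\calE_j)$. If $\xi_j=1$, the left inequality of \eqref{eqn_sandwich} and Lemma~\ref{lem_comparison}(b) give $\val(\calE_{j+1})\ge\mu(g)$. The right inequality, together with $M_{j+1}\le M_j$ and Lemma~\ref{lem_comparison}(a), gives $\val(\calE_{j+1}\cup\calY_{j+1})\le\mu(h)$. So in this case $\Delta_{j+1}\le\mu(h)-\mu(g)$.

The bounds for the two values of $\xi_j$ add up to $\Delta_j$. Consequently,
\[
\E[\Delta_{j+1}]\le\tfrac12\E[\Delta_j]+2^{-k},
\]
and iterating gives $\E[\Delta_k]\le3\cdot2^{-k}$. The distribution of the problem has finite support and does not depend on $\beta$, so letting $\beta\to1$ proves the claim for the average criterion. \hfill$\square$

\end{document}
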